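# A Short Proof of Set Convergence for Sparse Identification of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhu showed that thresholded least squares identifies the zero entries of a parameter vector after finitely many observations, under the excitation condition of Lai and Wei. Their proof quotes the almost sure error bound for least squares, whose classical proof needs two strong laws for weighted martingale sums. This paper gives a self-contained proof that needs neither. An elementary inequality shows that one bounded function of the estimation error is a supermartingale, and stopping it gives the error bound. Set convergence, parameter convergence and the convergence rate follow, with no martingale limit theorem. The same argument gives an explicit finite-sample guarantee.

**Index Terms.** Stochastic regression; sparse identification; least squares; non-persistent excitation; supermartingale.

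## I. Introduction

Many models in identification and control have more candidate parameters than active ones, and one wants to decide from data which parameters vanish. Under feedback the regressors depend on past noise, so they cannot be assumed independent, stationary or persistently exciting.

Most methods add a penalty to the least squares (LS) criterion, following Tibshirani [2]. Zhao, Yin and Bai [3] analyzed such a method for general observation sequences. Wang and Zhu [1] replaced the penalty by a threshold and weakened the excitation condition to $\log R_n=o(\lambda^n_{\min})$. Here $R_n$ measures the energy of the regressors, and $\lambda^n_{\min}$ is the least eigenvalue of the information matrix. The difficulty of their theorem lies in the bound

$$
\|\theta_{n+1}-\theta\|^2=O\!\left(\frac{\log R_n}{\lambda^n_{\min}}\right)\quad\text{a.s.}\tag{1}
$$

for the LS estimate. It is due to Lai and Wei [4], and [1] quotes it from Guo [5].

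There are two standard routes to (1). The first [4]–[6] sums a Lyapunov recursion and estimates two martingales separately, through Chow's local convergence theorem [7]. The second is the method of mixtures [8], [9]. It uses a single supermartingale, but its short form requires sub-Gaussian noise, whereas [1] assumes only a moment of order $\gamma>2$.

The contributions of this paper are as follows.

1. We prove (1), and with it the main results of [1], from a single bounded supermartingale. The proof covers every $\gamma>2$ and a random bound on the conditional moments.
2. The proof yields an explicit error bound valid at all times simultaneously, and hence a finite-sample condition for exact identification.

The algebra in Lemma 1 is classical [4]–[6], and the final thresholding step is that of [1]. The idea of bounding a crossing probability by a negative power of the distance to a barrier comes from the inequality of Dubins and Savage [10]. See [11] for $L_p$ versions and [12] for its use in mean estimation. What we add is Lemmas 2 and 3, which apply this idea to both noise terms of the LS recursion at once.

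Section II states the problem. Section III gives the proof and compares it with earlier ones. Section IV derives the finite-sample guarantee, and Section V concludes.

## II. Problem Formulation

### A. Some preliminaries

We work on a probability space $(\Omega,\mathcal F,\mathcal P)$ with a filtration $\{\mathcal F_k\}$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm. The symbols $O$ and $o$ refer to $n\to\infty$ along a sample path, and implied constants may depend on the path.

### B. Sparse identification algorithm

The model is

$$
y_{k+1}=\varphi_k^T\theta+w_{k+1},\qquad k\ge0,
$$

where $\theta\in\mathbb R^r$ is unknown, and $\varphi_k$ and $w_k$ are $\mathcal F_k$-measurable. The aim is to find $H^*=\{l:\theta(l)=0\}$.

**Algorithm 1** ([1]). Starting from a fixed vector $\theta_0$ and a fixed matrix $P_0>0$, compute

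$$
\begin{aligned}
a_k&=(1+\varphi_k^TP_k\varphi_k)^{-1},\\
P_{k+1}&=P_k-a_kP_k\varphi_k\varphi_k^TP_k,\\
\theta_{k+1}&=\theta_k+a_kP_k\varphi_k(y_{k+1}-\varphi_k^T\theta_k).
\end{aligned}
$$

Set $\beta_{n+1}(l)=0$ if $|\theta_{n+1}(l)|<\alpha_{n+1}$, and $\beta_{n+1}(l)=\theta_{n+1}(l)$ otherwise. Output $\beta_{n+1}$ and $H_{n+1}=\{l:\beta_{n+1}(l)=0\}$.

The matrix inversion formula gives $P_{k+1}^{-1}=P_k^{-1}+\varphi_k\varphi_k^T$. Put

$$
R_n=1+\sum_{k=0}^n\|\varphi_k\|^2,\qquad
\lambda^n_{\min}=\lambda_{\min}(P_{n+1}^{-1}),\qquad
\rho_n=\sqrt{\frac{\log R_n}{\lambda^n_{\min}}}.
$$

The thresholds are positive, may be random, and satisfy almost surely

$$
\alpha_n\to0,\qquad \rho_n=o(\alpha_{n+1}).\tag{2}
$$

**Remark 1.** In [1] the second condition is printed as $\rho_n=o(\alpha_n)$, but the proof uses it in the form (2). The printed form implies (2) whenever $\alpha_n=O(\alpha_{n+1})$.

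In general the index must be corrected. Take $r=1$, $\theta=\theta_0=0$, $P_0=1$, $\varphi_k=2^{k^2}$, and independent symmetric signs $w_k$. Then

$$
|\theta_{n+1}|=R_n^{-1}\Big|\sum_{k\le n}\varphi_kw_{k+1}\Big|\sim2^{-n^2},\qquad \rho_n=O(n2^{-n^2}).
$$

The thresholds $\alpha_{n+1}=2^{-n^2-1}$ satisfy the printed condition, yet $\beta_{n+1}\ne0$ for all large $n$.

## III. Theoretical Properties of the Sparse Identification Algorithm

We use the two assumptions of [1].

**Assumption 1.** $\mathbb E_kw_{k+1}=0$ for all $k$, and $\sup_k\mathbb E_k|w_{k+1}|^\gamma<\infty$ a.s. for some $\gamma>2$.

**Assumption 2.** $\rho_n\to0$ a.s.

As is implicit in [1], almost surely some $\varphi_k$ is nonzero. Otherwise $\theta_n\equiv\theta_0$ and nothing can be identified. By Jensen's inequality we may take $\gamma\le4$, so that

$$
\delta:=\gamma/2-1\in(0,1].
$$

### A. Set and parameter convergence of estimates

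Write

$$
\tilde\theta_k=\theta-\theta_k,\quad
V_k=\tilde\theta_k^TP_k^{-1}\tilde\theta_k,\quad
z_k=\varphi_k^T\tilde\theta_k,\quad
b_k=1-a_k,\quad
B_n=\sum_{k<n}b_k.
$$

These quantities are adapted, and $a_k,b_k\in[0,1]$. The first two lemmas are deterministic.

**Lemma 1.** For all $k,n\ge0$,

$$
V_{k+1}=V_k-a_kz_k^2-2a_kz_kw_{k+1}+b_kw_{k+1}^2,\tag{3}
$$

$$
B_{n+1}\le r\log(1+\|P_0\|R_n).\tag{4}
$$

*Proof.* Let $e=z_k+w_{k+1}$. Then $\tilde\theta_{k+1}=\tilde\theta_k-a_keP_k\varphi_k$ and $a_k\varphi_k^TP_k\varphi_k=b_k$. Since $P_{k+1}^{-1}=P_k^{-1}+\varphi_k\varphi_k^T$,

$$
V_{k+1}=V_k-2a_kez_k+a_kb_ke^2+(z_k-b_ke)^2=V_k+w_{k+1}^2-a_ke^2,
$$

which is (3). Next, $\det P_{k+1}=a_k\det P_k$ and $b_k\le-\log a_k$, so $B_{n+1}\le\log\det(P_0^{1/2}P_{n+1}^{-1}P_0^{1/2})$. Each eigenvalue of this matrix is at most $1+\|P_0\|R_n$. ∎

Define $f(\xi)=(\max\{1,\xi\})^{-\delta}$ for $\xi\in\mathbb R$. Thus $0<f\le1$.

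**Lemma 2.** For $x\ge1$, $u\in\mathbb R$ and $v\ge0$,

$$
f\big(x(1-u-v)\big)\le x^{-\delta}\big(1+\delta(u+v)\big)+3\big(u^2+v^{1+\delta}\big).
$$

*Proof.* Let $F$ be the left side, $s=u+v$ and $q=u^2+v^{1+\delta}$.

Suppose $q>1/2$. Since $1+\delta s\ge1-|u|\ge-u^2\ge-q$ and $x^{-\delta}\le1$, the right side is at least $2q>1\ge F$.

Suppose $q\le1/2$. Then $v\le1$, so $s^2\le2q\le1$. The definition of $f$ gives $F(1-s)^\delta\le x^{-\delta}$. By Bernoulli's inequality,

$$
F-s^2\le F(1-s^2)\le F(1-s)^\delta(1+s)^\delta\le x^{-\delta}(1+\delta s).\qquad∎
$$

The next lemma is the whole probabilistic argument. For a constant $\sigma>0$, put

$$
\Omega_\sigma=\Big\{\sup_k\mathbb E_k|w_{k+1}|^\gamma\le\sigma^\gamma\Big\},\qquad c=\frac{12\sigma^2}{\delta}.
$$

**Lemma 3.** Under Assumption 1, for every $t>0$,

$$
\mathcal P\Big(\Omega_\sigma\cap\big\{V_n\ge V_0+c(B_n+t)\text{ for some }n\big\}\Big)\le(1+t)^{-\delta}.
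$$

*Proof.* Let

$$
Y_k=1+t+B_k-(V_k-V_0)/c,
$$

and let $\tau$ be the first $k\ge0$ at which $Y_k\le1$ or $\mathbb E_k|w_{k+1}|^\gamma>\sigma^\gamma$. This is a stopping time. We show that $f(Y_{k\wedge\tau})$ is a supermartingale.

On $\{\tau>k\}$, equation (3) gives $Y_{k+1}=x(1-u-v)$, where

$$
x=Y_k+b_k+\frac{a_kz_k^2}{c}\ge1,\qquad
u=-\frac{2a_kz_kw_{k+1}}{cx},\qquad
v=\frac{b_kw_{k+1}^2}{cx}.
$$

Here $x$ is $\mathcal F_k$-measurable and $\mathbb E_kw_{k+1}^2\le\sigma^2$. Put $\kappa=\sigma^2/c=\delta/12$. Since $a_k,b_k,\kappa\le1$ and $x^2\ge x^{1+\delta}$,

$$
\mathbb E_ku=0,\qquad
\mathbb E_kv\le\frac{\kappa b_k}{x},\qquad
\mathbb E_ku^2\le\frac{4\kappa a_kz_k^2}{c\,x^{1+\delta}},\qquad
\mathbb E_kv^{1+\delta}\le\frac{\kappa b_k}{x^{1+\delta}}.
$$

(No integrability of $z_k$ is needed, as one may work on the events $\{|z_k|\le m\}\in\mathcal F_k$.) Lemma 2 now gives

$$
\begin{aligned}
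\mathbb E_kf(Y_{k+1})
&\le x^{-\delta}+\kappa x^{-1-\delta}\big[(\delta+3)b_k+12a_kz_k^2/c\big]\\
&\le x^{-\delta}+\delta x^{-1-\delta}(x-Y_k)\\
&\le Y_k^{-\delta}=f(Y_k).
\end{aligned}\tag{5}
$$

The last step holds because the convex function $\xi^{-\delta}$ lies above its tangent at $x$.

Hence, for every $n$,

$$
\mathcal P(\tau\le n,\ Y_\tau\le1)\le\mathbb Ef(Y_{n\wedge\tau})\le f(Y_0)=(1+t)^{-\delta}.
$$

On the event in the statement, $\tau<\infty$ and $Y_\tau\le1$. Let $n\to\infty$. ∎

**Theorem 1 (Parameter Convergence).** Under Assumption 1, the bound (1) holds. If Assumption 2 also holds, then $\beta_{n+1}\to\theta$ a.s.

*Proof.* The events $\Omega_1,\Omega_2,\dots$ cover $\Omega$ up to a null set. Letting $t\to\infty$ in Lemma 3 for each of them gives $V_n=O(1+B_n)$ a.s. Since $R_n$ is nondecreasing and eventually exceeds $1$, (4) yields

$$
\lambda^n_{\min}\|\tilde\theta_{n+1}\|^2\le V_{n+1}=O(\log R_n)\quad\text{a.s.}
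$$

This is (1). Under Assumption 2 it follows that $|\beta_{n+1}(l)-\theta(l)|\le\alpha_{n+1}+\|\tilde\theta_{n+1}\|\to0$. ∎

**Theorem 2 (Set Convergence).** Under Assumptions 1 and 2, for almost every $\omega$ there is an integer $N_0(\omega)$ such that $H_{N+1}=H^*$ for all $N\ge N_0(\omega)$.

*Proof.* Let $\theta_{\min}=\min_{l\notin H^*}|\theta(l)|$, with $\theta_{\min}=\infty$ if $\theta=0$. By (1) and (2), almost surely

$$
\|\tilde\theta_{N+1}\|<\alpha_{N+1}\le\theta_{\min}/2\tag{6}
$$

for all large $N$. Whenever (6) holds, $|\theta_{N+1}(l)|<\alpha_{N+1}$ for $l\in H^*$, and $|\theta_{N+1}(l)|>\alpha_{N+1}$ for $l\notin H^*$. Thus $H_{N+1}=H^*$. ∎

**Corollary 1.** Under Assumptions 1 and 2, $\|\beta_{N+1}-\theta\|=O\big(\sqrt{\log R_N/\lambda^N_{\min}}\big)$ a.s.

*Proof.* Once $H_{N+1}=H^*$, we have $\|\beta_{N+1}-\theta\|\le\|\tilde\theta_{N+1}\|$. Apply (1). ∎

**Remark 2.** In [1], Assumption 1 is written for $k\ge1$ only. In that case start the proof of Lemma 3 at time $1$, with $Y_k=1+t+B_k-B_1-(V_k-V_1)/c$. Since $V_1$ is finite, Theorems 1 and 2 and Corollary 1 are unchanged.

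### B. Comparison with earlier proofs

The classical proof of (1) also starts from Lemma 1. It sums (3) and then needs two almost sure estimates:

$$
\sum_{k<n}a_kz_kw_{k+1}=O(1)+o\Big(\sum_{k<n}a_kz_k^2\Big),
$$

$$
\sum_{k<n}b_k\big(w_{k+1}^2-\mathbb E_kw_{k+1}^2\big)=O(1)+o(B_n).
$$

For each one, the increments are divided by a random partial sum, and a series of conditional moments is shown to converge. Chow's theorem and Kronecker's lemma are then applied, with bounded and unbounded partial sums treated separately. When $\gamma<4$, the second estimate needs Chow's theorem for increments of possibly infinite variance. Finally, the first sum is absorbed into the negative term of (3).

The one-step inequality (5) replaces all of this. The drift $a_kz_k^2/c$ pays for the term linear in the noise, and the drift $b_k$ pays for the quadratic term. Because $f$ is bounded, the noise is never truncated. Table I lists what each proof uses.

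**Table I. Proofs of the bound (1)**

| Proof | Noise condition | Probabilistic tools |
|---|---|---|
| Classical [4]–[6], quoted in [1] | Assumption 1 | Two weighted strong laws, from local martingale convergence with exponents $2$ and $\gamma/2$ |
| Mixtures [8], [9] | Sub-Gaussian | Exponential supermartingales, Gaussian integration, stopping |
| This paper | Assumption 1 | One bounded supermartingale, stopping |

The classical proof gives a smaller asymptotic constant in (1). That constant plays no role in Theorems 1 and 2 or Corollary 1.

## IV. Practical Applications

For Hammerstein systems, Wang and Zhu [1, Theorem 3] express a sufficient number of observations through the constant in the almost sure bound (1). Lemma 3 gives an explicit criterion at any confidence level, for arbitrary regressors.

**Corollary 2.** Let Assumption 1 hold with $2<\gamma\le4$, and suppose $\mathbb E_k|w_{k+1}|^\gamma\le\sigma^\gamma$ a.s. for all $k\ge0$ and a constant $\sigma>0$. Fix $\eta\in(0,1)$. With probability at least $1-\eta$, we have $H_{n+1}=H^*$ at every time $n$ for which $\alpha_{n+1}\le\theta_{\min}/2$ and

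$$
\alpha_{n+1}^2\lambda^n_{\min}\ge V_0+\frac{24\sigma^2}{\gamma-2}\Big[r\log(1+\|P_0\|R_n)+\eta^{-2/(\gamma-2)}\Big].\tag{7}
$$

*Proof.* Apply Lemma 3 with $t=\eta^{-1/\delta}$, and use (4). With probability at least $1-\eta$, $V_{n+1}$ is smaller than the right side of (7) for all $n$. At the stated times, (6) therefore holds with $N=n$. ∎

## V. Conclusion

The set convergence theorem of Wang and Zhu, including the LS bound on which it rests, follows from the LS recursion, one elementary inequality and one stopped supermartingale. The proof needs only a conditional noise moment of order above two, and it also bounds the probability of misidentification at finite times. Whether a similar barrier works for time-varying parameters or distributed algorithms is left for future work.
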